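# A Mixed Bundle Method Whose Complexity Is Governed by the Best Relaxation Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle method is constructed for minimizing a nondifferentiable convex function with Lipschitz constant $\eta$. Its cutting planes may be discarded at any iteration, and other methods, heuristic ones included, may pass it arbitrary points at any time. Let the $t$-th such point arrive after $k_t$ iterations and lie at distance $d_t$ from the solution set. It is proved that at most
$$\min_t\{k_t+A_t^2+100A_t\ln(7A_t(t+2))\},\qquad A_t=\max\{1,\eta d_t/\varepsilon\},$$
iterations precede the first $\varepsilon$-solution. The method is given $\varepsilon$, but not $\eta$, the distances or the optimal value. It makes one oracle call per iteration and one per received point. For $p$ initial points, one of which is within distance $d>\varepsilon/\eta$ of a solution, it attains the optimal complexity of deterministic methods in high dimension, which is shown to be $(1+o(1))((\eta d/\varepsilon)^2+p)$. A variant that is not given $\varepsilon$ has the same leading term as $\varepsilon\to0$. For small $\varepsilon$ and points in the initial level set, the upper estimates need $\eta$ to bound the subgradients only on that set.

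**Keywords:** Nondifferentiable optimization · Mixed algorithms · Bundle methods · Discarding cutting planes · Warm starts · Oracle complexity

## 1 Introduction

A method with a convergence guarantee is often combined with methods that have none but are fast in practice. The result is called a mixed algorithm [1,2]. Yarullin [1] built such algorithms on a proximal bundle method that periodically drops all its cutting planes and continues from any point with a value no larger. His main theorem [1, Theorem 4] bounds the complexity of finding an $\varepsilon$-solution by $O(\varepsilon^{-6})$, up to a logarithm. This bound depends on the diameter of the initial level set, and it does not improve when the added methods work well.

The order in $\varepsilon$ is now well understood. Kiwiel [3] proved $O(\varepsilon^{-3})$ for proximal bundle methods, and the optimal order $O(\varepsilon^{-2})$ was obtained in [4,5] with suitably chosen parameters. Let $\eta$ be the Lipschitz constant and $d_0$ the initial distance to the solution set. Jiang, Tang and Zhang [6] reach $O((\eta d_0/\varepsilon)^2)$ without problem parameters, with faster rates under smoothness or growth. For one starting point the best coefficient of $(\eta d_0/\varepsilon)^2$ is 1. It is attained in [7] with known parameters and in [8] with exact line searches.

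These results do not say how much can be gained from the points that other methods supply. The analysis in [4] permits moving the center to a better point, but it involves the *largest* distance from a center to the solution set. Running a separate copy of a method from each of $p$ points, as in [9], gives the *smallest* distance, but multiplies the number of oracle calls by $p$.

This paper obtains the smallest distance with no such factor and with leading coefficient 1 (Theorem 2). Up to a lower-order term, the guarantee is that of an optimal method restarted from the best point in hindsight. The leading term is preserved when $\varepsilon$ is not given (Theorem 3). A lower bound shows that the estimate is asymptotically exact for deterministic methods in high dimension (Theorem 4). To our knowledge these results are new, apart from the classical case of one starting point and given $\varepsilon$. The method differs from that of [1], but it keeps the freedom to mix and to discard planes, and it does not need bounded level sets.

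## 2 Problem Setting

Let $f:\mathbb R^n\to\mathbb R$ be convex, with minimum value $f^*$ and solution set $X^*\ne\emptyset$. Put
$$X^*(\varepsilon)=\{x:f(x)\le f^*+\varepsilon\},\qquad L(y)=\{x:f(x)\le f(y)\}.$$
An oracle call at $x$ returns $f(x)$ and some $g(x)\in\partial f(x)$.

The method receives *main points* $z_0,z_1,\dots$. The point $z_t$ arrives when $k_t$ iterations have been made, where $0=k_0\le k_1\le\cdots$, and finitely many points arrive at a time. The points and their arrival times may depend in any way on $f$ and on the earlier computations. As in [1], the work spent on producing them is not counted. Put $d_t=\operatorname{dist}(z_t,X^*)$.

A smaller value does not mean a smaller distance. For $f(x)=\max\{|x_1|,|x_2|/R\}$, the move from $(2,0)$ to $(0,R)$ halves the value and changes the distance from $2$ to $R$.

One of the following conditions is assumed, with a number $\eta>0$ unknown to the method.

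**(A)** The function $f$ is $\eta$-Lipschitz on $\mathbb R^n$. The main points and $\varepsilon>0$ are arbitrary.

**(B)** All subgradients at points of $L(z_0)$ have norm at most $\eta$, all main points lie in $L(z_0)$, and
$$0<\varepsilon\le\|g(z_0)\|\,(f(z_0)-f^*)/\eta .$$

In [1] the level sets are bounded and the values at the main points do not increase. Hence (B) holds there for all small $\varepsilon$, unless $z_0$ is already optimal.

Denote by $T(\varepsilon)$ the number of iterations completed before the first oracle call at a point of $X^*(\varepsilon)$. This is the quantity to be estimated.

## 3 Minimization Method

Fix a number $\kappa>0$ and tolerances $\xi_j>0$, $j\in J$, where $J=\{0\}$ or $J=\{0,1,\dots\}$. A *component* is a pair $i=(t,j)$, which joins the main point $z_t$ to the tolerance $\xi_j$. It has the fixed weight
$$\nu_i=\frac1{(t+1)(t+2)(j+1)(j+2)},\qquad\text{so that}\quad \sum_i\nu_i\le1 .$$
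It also carries a point $x_i$, a score $q_i\in\mathbb R$ and a scale $\Lambda_i\ge\kappa$. These define the number
$$P_i=\nu_i\,\frac{\kappa}{\Lambda_i}\exp\frac{q_i}{\Lambda_i}.\tag{1}$$

One iteration is performed by the following procedure $\pi$. Its input is a finite nonempty set $I$ of components, the least value $\varphi$ of $f$ computed so far, and a number $G>0$. The values $f(z_t)$, $(t,j)\in I$, are among those already computed.

**Step 1.** For each $i=(t,j)\in I$, double $\Lambda_i$ the least number of times (possibly zero) needed to get
$$\Lambda_i\ge\max\{\xi_j,\ \kappa+f(z_t)-\varphi+2G\|x_i-z_t\|\}.\tag{2}$$

**Step 2.** Call the oracle at the point
$$y=\Big(\sum_{i\in I}\frac{P_i}{\Lambda_i}\Big)^{-1}\sum_{i\in I}\frac{P_i}{\Lambda_i}\,x_i .\tag{3}$$

**Step 3.** Put $s=\theta g(y)$. In case (B), if $f(y)>f(z_0)$, take $\theta=\min\{1,G/\|g(y)\|\}$. Otherwise take $\theta=1$.

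**Step 4.** For each $i=(t,j)\in I$ compute
$$\alpha_i=\langle s,x_i-y\rangle,\qquad b_i=\max\{0,\,1+\alpha_i/\xi_j\}.$$
Call the iteration *regular* if
$$f(y)\ge\varphi-\kappa\quad\text{and}\quad\|s\|\le2G.\tag{4}$$
If it is regular, add $\xi_j(1-b_i^2)/4$ to each $q_i$.

**Step 5.** Replace $\varphi$ by $\min\{\varphi,f(y)\}$ and $G$ by $\max\{G,\|s\|\}$. Choose any set $Y$ of already queried points with $y\in Y$, and form the model
$$\hat f(x)=\max_{v\in Y}\{f(v)+\langle g(v),x-v\rangle\}.$$

**Step 6.** For each $i=(t,j)\in I$, replace $x_i$ by its projection onto
$$M_i=\{x:\ \hat f(x)\le\varphi-\xi_j,\ \ \langle s,x-y\rangle\le-\xi_j\}.\tag{5}$$
If $M_i$ is empty, leave $x_i$ unchanged.

*Remark 1.* In [1] the planes are dropped only after a descent test succeeds, while [3,4] limit their number by aggregation. Step 5 needs neither device. If $Y=\{y\}$, then $M_i$ is a half-space and an iteration takes $O(n|I|)$ operations, apart from the doublings in Step 1.

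*Remark 2.* Projection onto a level set of a cutting-plane model goes back to Polyak [10] and to the level method [11]. Sharing one subgradient among several algorithms through an exponentially weighted average, tilted by their learning rates as in (3), is the idea of MetaGrad [12]. Lemma 1 rests on the logarithmic inequality used in [13].

Two further observations give the present estimates. First, the progress of a projection is quadratic in $b_i$, and this absorbs the second-order error of the weighting without a loss in the leading coefficient. Second, the value $f(z_t)$ lets one bound $\alpha_i$ from above however far apart the components are. This is why no diameter appears below.

We begin with the properties of a single iteration.

**Lemma 1.** *Let $0<\xi\le\Lambda$, $\alpha\le\Lambda$ and $b=\max\{0,1+\alpha/\xi\}$. Then*
$$\exp\frac{\xi(1-b^2)}{4\Lambda}\le1-\frac{\alpha}{2\Lambda}.\tag{6}$$

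*Proof.* The function $\ln(1-v)+v+v^2$ vanishes at $0$ and has derivative $v(1-2v)/(1-v)$. It is therefore nonnegative for $v\le1/2$.

Let $\alpha\ge-\xi$ and put $v=\alpha/(2\Lambda)\le1/2$. Since $\xi\le\Lambda$,
$$\frac{\xi(1-b^2)}{4\Lambda}=-\frac{\alpha}{2\Lambda}-\frac{\alpha^2}{4\Lambda\xi}\le-v-v^2\le\ln(1-v).$$
For $\alpha<-\xi$, the left side of (6) is the same as at $\alpha=-\xi$, and the right side is larger. ∎

**Lemma 2.** *Steps 2–6 of the procedure $\pi$ do not increase $\sum_{i\in I}P_i$.*

*Proof.* Within these steps the numbers $P_i$ change only at Step 4 of a regular iteration. Use the subgradient inequality, (4), (2), and the relations $0<\theta\le1$, $f(z_t)\ge\varphi$. They give
$$\begin{aligned}\alpha_i&=\theta\langle g(y),z_t-y\rangle+\langle s,x_i-z_t\rangle\\&\le\theta\,(f(z_t)-\varphi+\kappa)+2G\|x_i-z_t\|\le\Lambda_i .\end{aligned}$$
By Lemma 1, the new value of $P_i$ is at most $P_i(1-\alpha_i/(2\Lambda_i))$. It remains to sum over $i$ and note that, by (3),
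$$\sum_{i\in I}\frac{P_i\alpha_i}{\Lambda_i}=\Big\langle s,\sum_{i\in I}\frac{P_i}{\Lambda_i}(x_i-y)\Big\rangle=0.\qquad∎$$

**Lemma 3.** *Let $i=(t,j)$, $x^*\in M_i$ and $\|s\|\le\eta$. Then the point $x_i^+$ produced at Step 6 satisfies*
$$\|x_i^+-x^*\|^2\le\|x_i-x^*\|^2-\xi_j^2b_i^2/\eta^2 .\tag{7}$$

*Proof.* By (5), $\langle s,x_i-x_i^+\rangle\ge\alpha_i+\xi_j$. Hence $\eta\|x_i-x_i^+\|\ge\xi_jb_i$. Projection onto a closed convex set containing $x^*$ gives
$$\|x_i^+-x^*\|^2\le\|x_i-x^*\|^2-\|x_i-x_i^+\|^2,$$
and (7) follows. ∎

The mixed method is as follows. It stops if the oracle returns a zero subgradient.

**Step 0.** Put $k=0$, $I=\emptyset$, $\varphi=+\infty$, $G=0$.

**Step 1.** Call the oracle at each main point $z_t$ with $k_t=k$. After each call, replace $\varphi$ by $\min\{\varphi,f(z_t)\}$ and $G$ by $\max\{G,\|g(z_t)\|\}$.

**Step 2.** Add to $I$ every pair $i=(t,j)$ with $j\in J$ and $k_t+j=k$. For these pairs put $x_i=z_t$, $q_i=0$, $\Lambda_i=\kappa$.

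**Step 3.** Apply the procedure $\pi$, replace $k$ by $k+1$, and return to Step 1.

**Lemma 4.** *Throughout the method, every component satisfies*
$$q_i\le\Lambda_i\ln\frac{2\Lambda_i}{\kappa\nu_i}.\tag{8}$$

*Proof.* By Lemma 2, the sum $\sum_iP_i$ can grow only when a component is added or a scale is doubled. Adding component $i$ contributes $\nu_i$.

Consider the doubling after which $\Lambda_i=2^m\kappa$, $m\ge1$. If $q_i\ge0$, it decreases $P_i$. If $q_i<0$, the new value of $P_i$ is at most $2^{-m}\nu_i$, and so is the increase. Each $m$ occurs at most once for a given component. Therefore, at all times,
$$\sum_iP_i\le\sum_i\nu_i\Big(1+\sum_{m\ge1}2^{-m}\Big)\le2 .$$
In particular $P_i\le2$, which is (8). ∎

**Lemma 5.** *Let (A) or (B) hold and let $x^*\in X^*$. In each of the first $T(\varepsilon)$ iterations we have $\|s\|\le\eta$, and $G\le\eta$ both before and after Step 5 of $\pi$. Moreover, $x^*\in M_i$ for every $i=(t,j)\in I$ with $\xi_j\le\varepsilon$.*

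*Proof.* The norm bounds are immediate in case (A). In case (B) they follow by induction, since the subgradients on $L(z_0)$ have norm at most $\eta$, while $\|s\|\le G$ for $y\notin L(z_0)$.

No $\varepsilon$-solution has been queried yet, so $\hat f(x^*)\le f^*<\varphi-\varepsilon$. It remains to prove
$$\langle s,y-x^*\rangle\ge\varepsilon.\tag{9}$$
If $\theta=1$, this follows from $\langle g(y),y-x^*\rangle\ge f(y)-f^*$.

Let $\theta<1$. Then (B) holds, $f(y)>f(z_0)$, and $\|s\|=G\ge\|g(z_0)\|$. Put $r=(f(z_0)-f^*)/\eta>0$. The closed ball of radius $r$ around $x^*$ lies in $L(z_0)$. Indeed, otherwise continuity gives a point $x'$ with $f(x')=f(z_0)$ and $\|x'-x^*\|<r$. Then $f(z_0)-f^*\le\eta\|x'-x^*\|<\eta r$, which is impossible.

In particular, $x=x^*+rs/\|s\|$ satisfies $f(x)<f(y)$, and hence $\langle s,x-y\rangle\le0$. Thus
$$\langle s,y-x^*\rangle\ge r\|s\|\ge r\|g(z_0)\|\ge\varepsilon.\qquad∎$$

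**Theorem 1.** *Let (A) or (B) hold. Let $j\in J$ satisfy $\xi_j\le\varepsilon$, and let $z_t$ be a main point with $k_t<T(\varepsilon)$. Put $i=(t,j)$ and $c=\eta d_t$. Then $c>\varepsilon$ and*
$$T(\varepsilon)\le k_t+j+\frac{c^2}{\xi_j^2}+\frac c\kappa+\log_2\frac c\varepsilon+\frac{8(\kappa+5c)}{\xi_j}\ln\frac{4(\kappa+5c)}{\kappa\nu_i}.\tag{10}$$

*Proof.* Let $x^*$ be the projection of $z_t$ onto $X^*$. Since $k_t<T(\varepsilon)$, the point $z_t$ is not an $\varepsilon$-solution, and so
$$\varepsilon<f(z_t)-f^*\le\|g(z_t)\|\,d_t\le c .\tag{11}$$
All terms in (10) are thus nonnegative, and we may assume $T(\varepsilon)>k_t+j$. Take any integer $T$ with $k_t+j<T\le T(\varepsilon)$. We count the iterations $k=k_t+j,\dots,T-1$, during which component $i$ is present.

*Irregular iterations.* After $z_t$ has arrived, (11) gives $\varphi-f^*\le c$ and $G\ge\varepsilon/d_t=\eta\varepsilon/c$. A violation of the first inequality in (4) lowers $\varphi$ by more than $\kappa$. A violation of the second more than doubles $G$, and $G$ stays at most $\eta$ by Lemma 5. The number of irregular iterations is therefore at most
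$$c/\kappa+\log_2(c/\varepsilon).\tag{12}$$

*The point and the scale of component $i$.* By Lemma 5, inequality (7) applies at every iteration considered. Initially $\|x_i-x^*\|=d_t$. Summing (7), we get
$$\sum b_i^2\le c^2/\xi_j^2 .\tag{13}$$
Also $\|x_i-x^*\|\le d_t$ throughout, so $\|x_i-z_t\|\le2d_t$. Together with (11) and $G\le\eta$, this shows that the right side of (2) never exceeds $\kappa+5c$. The scale starts at $\kappa$ and is doubled only when it is below that right side. Hence
$$\Lambda_i\le2(\kappa+5c).\tag{14}$$

*Regular iterations.* Let $m$ be their number. By Step 4 of $\pi$, the final score satisfies $4q_i/\xi_j=m-\sum b_i^2$, where the sum runs over the regular iterations. From (13), (8) and (14) we obtain
$$m\le\frac{c^2}{\xi_j^2}+\frac{8(\kappa+5c)}{\xi_j}\ln\frac{4(\kappa+5c)}{\kappa\nu_i}.$$

Adding (12) bounds $T-k_t-j$. The bound does not depend on $T$, so $T(\varepsilon)$ is finite and (10) holds. ∎

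The main result uses one component for each main point.

**Theorem 2.** *Let (A) or (B) hold, and run the method with $J=\{0\}$ and $\xi_0=\kappa=\varepsilon$. Put $A_t=\max\{1,\eta d_t/\varepsilon\}$. Then*
$$T(\varepsilon)\le\min_t\Big\{k_t+A_t^2+100A_t\ln\big(7A_t(t+2)\big)\Big\}.\tag{15}$$

*Proof.* Fix $t$. We may assume $k_t<T(\varepsilon)$, so that $A_t=c/\varepsilon>1$. Put $\ell=\ln(7A_t(t+2))>2$. Since $1/\nu_i\le2(t+2)^2$, the last term of (10) is at most
$$48A_t\ln\big(48A_t(t+2)^2\big)\le96A_t\ell .$$
Also $c/\kappa+\log_2(c/\varepsilon)\le2A_t\le A_t\ell$. Substitution into (10) gives (15). ∎

*Remark 3.* The term with index $t$ in (15) does not depend on the other main points. For $t=0$ it shows that no choice of later points can spoil the estimate $A_0^2+O(A_0\ln(2A_0))$. For $t>0$ it shows that a point near $X^*$ is exploited even when later points have smaller values and lie much farther away.

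The method of [1] does not take $\varepsilon$ as an input. The next choice of tolerances has the same property. After $k$ iterations it has created at most $k+1$ components per main point.

**Theorem 3.** *Run the method with any $\kappa>0$, $J=\{0,1,\dots\}$ and $\xi_j=\kappa/(j+1)$. Put*
$$B_t=(\eta d_t+\kappa)\Big(\frac1\varepsilon+\frac1\kappa\Big).$$
*Then, for every $\varepsilon$ for which the assumed condition (A) or (B) holds,*
$$T(\varepsilon)\le\min_t\Big\{k_t+\Big(\frac{\eta d_t}{\varepsilon}+\frac{\eta d_t}{\kappa}\Big)^2+100B_t\ln\big(7B_t(t+2)\big)\Big\}.\tag{16}$$
*In particular, as $\varepsilon\to0$,*
$$T(\varepsilon)\le(\eta d_0/\varepsilon)^2+O\big(\varepsilon^{-1}\ln(1/\varepsilon)\big),\tag{17}$$
*where the implied constant depends only on $\eta d_0$ and $\kappa$.*

*Proof.* Fix $t$; again we may assume $k_t<T(\varepsilon)$. Put $\omega=1/\varepsilon+1/\kappa$ and $j=\lceil\kappa/\varepsilon\rceil-1$. Then $\xi_j\le\varepsilon$, $j+1\le\kappa\omega$ and $1/\xi_j\le\omega$. With $c=\eta d_t$ we have $B_t=(c+\kappa)\omega\ge1$, and
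$$\frac{c^2}{\xi_j^2}\le(c\omega)^2,\qquad j+\frac c\kappa\le B_t,\qquad\log_2\frac c\varepsilon\le B_t .$$
Further, $1/\nu_i\le2(\kappa\omega)^2(t+2)^2$. The last term of (10) is therefore at most
$$40B_t\ln\big(40B_t^2(t+2)^2\big)\le80B_t\ln\big(7B_t(t+2)\big).$$
Since $\ln(7B_t(t+2))>2$, these inequalities give (16). Taking $t=0$ gives (17). ∎

Under the assumptions of [1], estimate (17) holds for arbitrary relaxation methods. It replaces the order $\varepsilon^{-6}$ by $\varepsilon^{-2}$ and the diameter of $L(z_0)$ by $d_0$. It also uses no bound on subgradients outside $L(z_0)$.

Finally, we show that Theorem 2 is asymptotically exact. Fix $\eta,d,\varepsilon>0$ and an integer $p\ge1$. Consider all problems, in all dimensions, in which $f$ is convex and $\eta$-Lipschitz and points $z_0,\dots,z_{p-1}$ with $\min_td_t\le d$ are given at the start. The values at these points are not supplied and need not be ordered. Let $C$ be the least number of oracle calls within which some deterministic method queries an $\varepsilon$-solution of every such problem. That method may know $\eta$, $d$ and $\varepsilon$.

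**Theorem 4.** *If $A=\eta d/\varepsilon>1$, then*
$$A^2+p-1\le C\le A^2+p+1+100A\ln\big(7A(p+1)\big).\tag{18}$$
*Hence $C/(A^2+p)\to1$ as $A^2+p\to\infty$. The upper estimate is achieved by the method of Theorem 2. The lower one holds even for functions with bounded level sets.*

*Proof.* The method of Theorem 2 with all $k_t=0$ needs at most $p+T(\varepsilon)+1$ calls. So (15) gives the upper estimate.

For the lower estimate we extend the resisting oracle of Nemirovsky and Yudin [14]. By scaling, assume $\eta=1$. Put
$$N=\lceil A^2\rceil-1\ge1,\qquad\gamma=d/\sqrt N>\varepsilon,\qquad D=(p+\sqrt p)\,d .$$
Write $x=(v,w)\in\mathbb R^p\times\mathbb R^{2N+p}$ with $v=(v_0,\dots,v_{p-1})$. Let $z_t=(De_t,0)$, where $e_t$ are the coordinate vectors.

The function $f$ will be a maximum of convex 1-Lipschitz pieces. The initial pieces are
$$0,\qquad\|x\|-D-d,\qquad\Big(D-\sum_tv_t\Big)\Big/\sqrt p .$$
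On receiving a query, the oracle adds one piece. It then returns the maximum of the pieces present and a subgradient of a piece that attains it. The new piece is chosen as follows.

1) At each of the first $p-1$ queries, choose among the unused indices an index $t$ for which the coordinate $v_t$ of the query is largest. Add the piece $x\mapsto v_t$ and mark $t$ as used.

2) At the $l$-th of the next $N$ queries, choose a unit vector $u_l$ orthogonal to $u_1,\dots,u_{l-1}$ and to the $w$-parts of all queries so far, including the current one. There are fewer than $2N+p$ such conditions, so $u_l$ exists. Add the piece $x\mapsto\langle u_l,w\rangle+\gamma$.

Let $f$ be the maximum of all these pieces. At a query of the first kind, the returned value is at least every coordinate $v_t$ and at least $(D-\sum_tv_t)/\sqrt p$. By the choice of $D$, it is therefore at least $d\ge\gamma$. At a query of the second kind, the returned value is at least $\gamma$ because of the new piece.

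A piece added after a given query takes at that query either the value $\gamma$ or, if the query is of the first kind, one of the values $v_t$. It thus does not exceed the returned value. Consequently all answers are valid for $f$, and $f\ge\gamma$ at the first $N+p-1$ queries.

Let $t^*$ be the index that remains unused, and put
$$x^*=\Big(De_{t^*},\,-\gamma\sum_{l=1}^Nu_l\Big).$$
Then $\|x^*-z_{t^*}\|=d$, and every piece is nonpositive at $x^*$. So $f^*=f(x^*)=0$ and the problem belongs to the class. Its level sets are bounded because of the second initial piece. None of the first $N+p-1$ queries is an $\varepsilon$-solution, whence $C\ge N+p\ge A^2+p-1$.

With $S=A^2+p$, the two sides of (18) differ by $O(\sqrt S\ln S)$. This proves the limit. ∎

## 4 Conclusion

The proposed mixed bundle method accepts points from any other methods and may discard its earlier cutting planes at every iteration. Under (A) or (B), its complexity is bounded through the received point that is best in hindsight, and the term $(\eta d_t/\varepsilon)^2$ has coefficient 1. For Lipschitz functions and $p$ initial points, it needs $(1+o(1))((\eta d/\varepsilon)^2+p)$ oracle calls. No deterministic method has a smaller leading term in high dimension.

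The price is memory and arithmetic work proportional to the number of components. The lower-order terms in (15) and (16) are not claimed to be optimal, and smoothness of the objective is not exploited.
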